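\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Local convergence analysis of the Gauss-Newton method\\ for holomorphic problems with arbitrary residual}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local convergence theorems for the Gauss-Newton method assume that the residual is small, and over the reals some such assumption is necessary. We show that it can be dropped for holomorphic problems. For every holomorphic model and almost all data, the method with full steps converges at least linearly near every local minimizer, with no hypothesis on the residual or on the rank. Under a majorant condition we obtain radii of convergence and of uniqueness in which the norm of the residual does not appear. They have orders $(1-q)^{3/4}$ and $(1-q)^{1/2}$, where $q$ is the asymptotic rate, and both exponents are optimal. For $m$ observations of the model with Gaussian noise of any level, the expectation of $1/(1-q)$ at the least squares solution is at most $4m$.
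\end{abstract}

\section{Introduction}\label{sec:int}
The standard tool for the nonlinear least squares problem
\begin{equation}\label{eq:p}
\min\;\tfrac12\|F(x)\|^2
\end{equation}
is the Gauss-Newton method, which from a point $x_0$ generates
\begin{equation}\label{eq:gn}
x_{k+1}=G_F(x_k):=x_k-F'(x_k)^\dagger F(x_k),\qquad k=0,1,\ldots.
\end{equation}
In this paper $F:\Omega\to\CC^m$ is holomorphic on an open set $\Omega\subseteq\CC^n$. This is the situation when one fits complex exponentials or rational functions, computes multiple roots of inexact polynomials, or approximates complex matrices and tensors by ones of low rank.

The local theory of \eqref{eq:gn} separates small residuals from large ones. Over the reals, a nondegenerate global minimizer $x_*$ can repel the iteration when $c=\|F(x_*)\|$ is large. The convergence theorems therefore require that $c$, or the term that the residual contributes to the Hessian, be small. This is so under Lipschitz conditions \cite{DS83}, under their generalizations \cite{LZJ,CL,ACG}, under Smale's condition \cite{DSh,DK}, and for the proximal and Riemannian variants \cite{SV,BV}. Ferreira, Gon\c calves and Oliveira \cite{FGO} unified the Lipschitz and Smale settings by means of a majorant function $f$. With $\beta=\|F'(x_*)^\dagger\|$, their residual hypothesis reads
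\begin{equation}\label{eq:h3}
\sqrt2\,c\,\beta^2D^+f'(0)<1,
\end{equation}
and their radius shrinks to zero as the left-hand side approaches $1$. Results stated over complex spaces retain such hypotheses; see \cite{FGO2,Z05,Z21}. The recent bounds of \cite{YG} for a regularized method also deteriorate as the residual grows.

The theorem of \cite{FGO} supposes that $x_*$ solves \eqref{eq:p}, but its convergence proof uses only that $x_*$ is stationary. Our purpose is to show that, for holomorphic $F$, minimality can take the place of \eqref{eq:h3}. We prove three results.
\begin{itemize}
\item Theorem~\ref{th:main} gives radii of convergence and uniqueness at any nondegenerate minimizer. They involve the majorant function and the asymptotic rate $q$, which is automatically less than $1$, but not $c$. Their order in $1-q$ is optimal. Over the reals no such radius of convergence exists, even when $q=0$.
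\item Theorem~\ref{th:gen} treats $F=\Phi-y$ for an arbitrary holomorphic model $\Phi$, possibly with redundant parameters. For almost all data $y$, the method converges near every local minimizer.
\item Theorem~\ref{th:avg} bounds the expectation of $1/(1-q)$ at the solution for Gaussian data. For a correctly specified model, the bound is uniform in the model and in the noise level.
\end{itemize}
Thus holomorphic problems have no large-residual obstruction to local convergence. The results are local, and they do not cover residuals that involve $\bar x$, as in phase retrieval.

Several classical ideas are used. The description of $q$ by the curvature of the model is due to Wedin; see \cite[Chapter 9]{Bj}. The relation between attracting fixed points and minimizers was studied by Dedieu and Shub \cite{DSh}. Andreotti and Frankel \cite{AF} observed that the principal curvatures of a complex submanifold come in opposite pairs; see also \cite[\S7]{Mi}. The inequality $q\le1$ at a minimizer follows at once from these facts, although we know of no earlier use of it for \eqref{eq:gn}. It concerns only the linearized iteration and gives no radius. Our argument for the rank follows an idea of Qi, Micha\l ek and Lim \cite{QML}, who showed that the nearest point of a closed complex variety to generic data is nonsingular. The Gaussian estimate uses the form of Stein's lemma given by Hansen and Sokol \cite{HS}.

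Sect.~\ref{sec:not} fixes the notation. Theorem~\ref{th:main} is stated in Sect.~\ref{sec:loc}. Sects.~\ref{sec:maj}--\ref{sec:cub} contain the estimates, Sect.~\ref{sec:opt} deals with optimality and uniqueness, and Sect.~\ref{sec:proof} completes the proof. Generic and random data are considered in Sect.~\ref{sec:gen}, and special cases in Sect.~\ref{sec:sp}.

\subsection{Notation and auxiliary results}\label{sec:not}
The Hermitian product $\langle u,v\rangle$ is linear in $u$, and $(u,v):=\re\langle u,v\rangle$. Gradients and Hessians refer to this real inner product. We write $B(x,t)$ for the open ball, $A^*$ for the adjoint and $A^\dagger$ for the Moore-Penrose inverse. A point $x$ is \emph{stationary} if $F'(x)^*F(x)=0$.

\begin{lemma}[Carath\'eodory]\label{lem:car}
If $h(\zeta)=\sum_{k\ge1}h_k\zeta^k$ is holomorphic and $\re h\ge-M$ for $|\zeta|<1$, then $|h_k|\le2M$ for all $k$.
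\end{lemma}
\begin{proof} Apply \cite[\S2.5]{Du} to $1+h/M$. \end{proof}

\begin{lemma}[Kellogg]\label{lem:kel}
A real homogeneous polynomial $p$ of degree $k$ on a Euclidean space satisfies $\|\nabla p(x)\|\le k\|x\|^{k-1}\max_{\|u\|=1}|p(u)|$.
\end{lemma}
\begin{proof} See \cite{Ke}. \end{proof}

\begin{lemma}\label{lem:pol}
Let $L$ be a symmetric real trilinear form and $|\cdot|_0$ a seminorm such that $|L(u,u,u)|\le|u|_0\|u\|^2$ for all $u$. Then
\[
|L(u_1,u_2,u_3)|\le\tfrac32\sum_{j=1}^3|u_j|_0\prod_{l\ne j}\|u_l\|.
\]
\end{lemma}
\begin{proof}
We may take $\|u_j\|=1$. Now use $48L(u_1,u_2,u_3)=\sum_{\epsilon\in\{\pm1\}^3}\epsilon_1\epsilon_2\epsilon_3L(u_\epsilon,u_\epsilon,u_\epsilon)$, where $u_\epsilon=\sum_j\epsilon_ju_j$.
\end{proof}

Let $x_*$ be stationary, let $A=F'(x_*)$ have rank $r\ge1$, and let $\TT$ be the range of $A$. Define a real-linear self-adjoint operator $T$ on $\TT$, and a number $q$, by
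\begin{equation}\label{eq:T}
(Tu,v)=-\re\big\langle F''(x_*)(A^\dagger u,A^\dagger v),F(x_*)\big\rangle,\qquad q=q(x_*):=\|T\|.
\end{equation}

\begin{lemma}\label{lem:T}
The eigenvalues of $T$ are $\pm q_1,\ldots,\pm q_r$, where $q_j\ge0$ and $\max_jq_j=q$. Moreover,
\begin{equation}\label{eq:hess}
\|F(x_*+A^\dagger u)\|^2=\|F(x_*)\|^2+((I-T)u,u)+O(\|u\|^3),\qquad u\in\TT.
\end{equation}
If $x_*$ is a local minimizer, then $q\le1$, with equality exactly when $I-T$ is singular.
\end{lemma}
\begin{proof}
Since $F''(x_*)$ is complex bilinear, $(T(iu),v)=(Tu,iv)$, that is, $T(iu)=-iTu$. Hence multiplication by $i$ exchanges the eigenspaces of opposite eigenvalues; this is the argument of \cite{AF}. Taylor's formula and $A^*F(x_*)=0$ give \eqref{eq:hess}. At a local minimizer $I-T$ is positive semidefinite, and its least eigenvalue is $1-q$.
\end{proof}

\section{Local analysis for the Gauss-Newton method}\label{sec:loc}
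We keep the hypotheses {\bf h1} and {\bf h2} of \cite{FGO} and discard both of its conditions on the residual. The majorant inequality is needed only in its centered form.

\begin{theorem}\label{th:main}
There is an absolute constant $a\in(0,1)$ with the following property. Let $\Omega\subseteq\CC^n$ be open, $F:\Omega\to\CC^m$ holomorphic, $x_*\in\Omega$ and $F'(x_*)$ injective. Let $R>0$ and
\[
\beta:=\|F'(x_*)^\dagger\|,\qquad \|h\|_*:=\beta\|F'(x_*)h\|,\qquad \kappa:=\sup\{t\in[0,R):B(x_*,t)\subset\Omega\}.
\]
Suppose that a continuously differentiable $f:[0,R)\to\RR$ satisfies
\begin{equation}\label{eq:maj}
\|F'(x)-F'(x_*)\|\le f'(\|x-x_*\|)-f'(0),\qquad x\in B(x_*,\kappa),
\end{equation}
\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is convex and strictly increasing.
\end{itemize}
Put $\nu:=\sup\{t\in[0,R):\beta[f'(t)+1]<1\}$ and $\ell:=\min\{\kappa,\nu\}$. Suppose that $x_*$ minimizes $\|F\|$ on $B(x_*,\ell)$ and that the Hessian of $\|F\|^2$ at $x_*$ is nonsingular. Then $\delta:=1-q(x_*)>0$, and the following statements hold.
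\begin{itemize}
\item[{\bf i)}] If $\|x_0-x_*\|_*<\delta\ell/14$, the sequence \eqref{eq:gn} is well defined, converges to $x_*$, and
\[
\|x_{k+1}-x_*\|_*\le q\,\|x_k-x_*\|_*+\frac{14}{\ell}\|x_k-x_*\|_*^2,\qquad k=0,1,\ldots.
\]
\item[{\bf ii)}] If $\|x_0-x_*\|_*\le a\,\delta^{3/4}\ell$, the sequence \eqref{eq:gn} is well defined and
\[
\|x_k-x_*\|_*\le15\,\delta^{-1/4}(1-\delta/8)^k\,\|x_0-x_*\|_*,\qquad k=0,1,\ldots.
\]
\item[{\bf iii)}] The only stationary point $x$ with $\|x-x_*\|_*\le a\,\delta^{1/2}\ell$ is $x_*$.
\end{itemize}
Moreover, neither the exponent $3/4$ in {\bf ii} nor the exponent $1/2$ in {\bf iii} can be lowered, even for $n=1$ and $m=2$.
\end{theorem}

\begin{remark}
The theorem fails over the reals in two separate ways. For $F(x)=(x,c+x^2)$ with $c>1/2$, the origin is a nondegenerate global minimizer on $\RR$, and it repels because $G_F'(0)=-2c$. For $F(x)=(x,c+x^4)$ with $c\ge3$, the origin is a global minimizer with $q=0$, and $\beta$, $f$, $\ell$ do not depend on $c$. However, $G_F$ is odd, and $G_F(x)=-x$ whenever $1+28x^6=4cx^2$. This equation has a root in $(0,c^{-1/2})$, so the radius of convergence tends to zero as $c\to\infty$.
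\end{remark}

\begin{remark}
The norm $\|\cdot\|_*$ cannot be replaced by $\|\cdot\|$. On the unit ball of $\CC^2$ take $F(z_1,z_2)=(Mz_1,\,z_2,\,M^2+z_1^2z_2/2)$ with $M\ge3$. Then $\|F\|^2\ge M^4+M^2|z_1|^2(1-|z_2|)+|z_2|^2$, so the origin is the minimizer. We have $\beta=1$ and $q=0$, and one $f$ serves for all $M$. Yet $G_F$ sends $(2/M,0)$ to $(0,-2/(1+4M^{-4}))$, which is outside the ball.
\end{remark}

In Sects.~\ref{sec:maj}--\ref{sec:cub} and in Lemma~\ref{lem:uniq}, the hypotheses of Theorem~\ref{th:main} are in force. Lemma~\ref{lem:T} already gives $0<\delta\le1$.

\subsection{The majorant function}\label{sec:maj}
The majorant function serves to fix the scale of the problem.

\begin{proposition}\label{pr:norm}
It suffices to prove {\bf i}--{\bf iii} when $x_*=0$, $\ell=1$, $A:=F'(0)$ is an isometry, and
\begin{equation}\label{eq:norm}
\|F'(x)-A\|\le\|x\|,\qquad\|F(x)\|\ge\|F(0)\|,\qquad\|x\|<1.
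\end{equation}
\end{proposition}
\begin{proof}
For $0\le t<t'<\ell$, {\bf h1} and {\bf h2} give $\beta[f'(t)+1]\le(t/t')\beta[f'(t')+1]\le t/t'$. Hence $\beta[f'(t)+1]\le t/\ell$. Let $J=[F'(x_*)^*F'(x_*)]^{-1/2}$, so that $\|J\|=\beta$, and set
\[
x=x_*+(\ell/\beta)Jz,\qquad\widetilde F(z)=(\beta/\ell)F(x).
\]
Then $\|x-x_*\|\le\|x-x_*\|_*=\ell\|z\|$ and $\widetilde F'(z)=F'(x)J$. Thus $\widetilde F'(0)$ is an isometry, and \eqref{eq:maj} yields \eqref{eq:norm} for $\widetilde F$. The substitution preserves $q$ and the stationary points. It also conjugates $G_F$ to $G_{\widetilde F}$, because $\widetilde F'$ is injective on the unit ball.
\end{proof}

We adopt this normalization and identify $\TT$ with $\CC^n$ by means of $A$.

\subsection{Relationship of minimality with the nonlinear function}\label{sec:rel}
Define
\[
U(x):=F(x)-F(0),\qquad g(x):=\langle U(x),F(0)\rangle,\qquad
\varphi:=\tfrac12\|F\|^2-\tfrac12\|F(0)\|^2=\tfrac12\|U\|^2+\re g.
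\]
The Gauss-Newton step is
\begin{equation}\label{eq:s}
s(x):=G_F(x)-x=-[U'(x)^*U'(x)]^{-1}\nabla\varphi(x),
\end{equation}
so the residual enters the iteration only through the holomorphic function $g$. The usual estimate of $g$ by the Cauchy-Schwarz inequality is what produces the factor $c$. The next lemma avoids it.

\begin{lemma}\label{lem:g}
The homogeneous expansion of $g$ has the form $\sum_{k\ge2}g_k$, where $\re g_2(x)=-\frac12(Tx,x)$ and $|g_k(x)|\le\frac94\|x\|^k$ for all $k$.
\end{lemma}
\begin{proof}
We have $g(0)=0$, and $g'(0)=0$ by stationarity. The formula for $g_2$ is \eqref{eq:T}. By \eqref{eq:norm}, $\|U(x)\|\le\|x\|+\|x\|^2/2\le3/2$ and $\varphi\ge0$ on the unit ball. Therefore $\re g\ge-9/8$ there. Apply Lemma~\ref{lem:car} to $\zeta\mapsto g(\zeta u)$ for each unit vector $u$.
\end{proof}

\begin{lemma}\label{lem:one}
If $\|x\|\le1/14$, then $\|G_F(x)\|\le q\|x\|+14\|x\|^2$.
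\end{lemma}
\begin{proof}
Put $t=\|x\|$ and $B=F'(x)$. From \eqref{eq:norm}, $\|B^\dagger\|\le1/(1-t)$ and $\|Bx-U(x)\|\le\frac32t^2$. Since $B^*F(0)=\nabla\re g(x)$, Lemmas~\ref{lem:kel} and~\ref{lem:g} give
\[
\|B^*F(0)\|\le qt+\frac94\sum_{k\ge3}kt^{k-1}\le qt+\frac{27t^2}{4(1-t)^2}.
\]
As $G_F(x)=B^\dagger(Bx-U(x))-(B^*B)^{-1}B^*F(0)$ and $q\le1$, we obtain
\[
\|G_F(x)\|\le qt+\left[\frac{3}{2(1-t)}+\frac{2}{(1-t)^2}+\frac{27}{4(1-t)^4}\right]t^2 .
\]
For $t\le1/14$ the bracket is less than $1.62+2.32+9.08<14$.
\end{proof}

\subsection{The cubic terms and a Lyapunov function}\label{sec:cub}
Beyond distances of order $\delta$ the error need not decrease at each step. To go further we construct a function that does decrease, by averaging the cubic terms over two steps, as one does near a period-doubling bifurcation.

In this subsection, the constant in every $O(\cdot)$ is absolute: it does not depend on $n$, $m$, $F$ or $\delta$. The estimates that involve $x$ are asserted for $\|x\|\le t_1$, where $t_1>0$ is an absolute constant which we decrease finitely many times.

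By Lemma~\ref{lem:g}, both $U$ and $g$ are $O(1)$ on $B(0,3/4)$. By Cauchy's estimates, their derivatives of order at most four have multilinear norm $O(1)$ on $B(0,1/2)$. On that ball $\|(U'^*U')^{-1}\|\le4$. Hence, by \eqref{eq:s}, the real derivatives of $s$ of order at most three are $O(1)$ there.

Put $P:=I-T$ and
\[
Q(u,v):=\tfrac12A^*F''(0)(u,v),\qquad C(u):=\re g_3(u)+(Q(u,u),Tu).
\]
We also write $C(\cdot,\cdot,\cdot)$ for the symmetric real trilinear form of the cubic $C$. Define $\Gamma$ by $(\Gamma(u,v),h)=3C(u,v,h)$, so that $\nabla C(u)=\Gamma(u,u)$. The forms $Q$, $C$ and $\Gamma$ have norm $O(1)$. By \eqref{eq:T},
\[
C(u)=\re\big[g_3(u)-g''(0)(u,Q(u,u))\big].
\]
This is the real part of a holomorphic cubic, and consequently
\begin{equation}\label{eq:harm}
C(u,iv,iv)=-C(u,v,v).
\end{equation}
We shall follow the iteration through the corrected position and step
\[
w=w(x):=x+Q(x,x),\qquad d=d(x):=s(x)+2Q(x,s(x)).
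\]
A subscript $+$ denotes evaluation at $x_+:=G_F(x)$.

\begin{lemma}\label{lem:exp}
We have $\|x\|/2\le\|w\|\le2\|x\|$, $\|d\|\le3\|x\|$, and
\begin{align}
\varphi(x)&=\tfrac12(Pw,w)+C(w)+O(\|w\|^4),\label{eq:e1}\\
d&=-Pw-\Gamma(w,w)+O(\|w\|^3),\label{eq:e2}\\
w_+&=Tw-\Gamma(w,w)+O(\|d\|^2+\|w\|^3),\label{eq:e3}\\
d_+&=Td-PQ(d,d)-\Gamma(w+Tw,d)+O(\|w\|^2\|d\|).\label{eq:e4}
\end{align}
\end{lemma}
\begin{proof}
The bounds on $\|w\|$ hold for small $t_1$. Since $\frac12\|U(x)\|^2=\frac12\|x\|^2+(Q(x,x),x)+O(\|x\|^4)$, the Taylor expansion of $\varphi$ is
\[
\varphi(x)=\tfrac12(Px,x)+(Q(x,x),Px)+C(x)+O(\|x\|^4).
\]
This gives \eqref{eq:e1}. Writing $Q_x=Q(x,\cdot)$, we also have
\begin{align*}
\nabla\varphi(x)&=Px+PQ(x,x)+2Q_x^*Px+\Gamma(x,x)+O(\|x\|^3),\\
U'(x)^*U'(x)&=I+2Q_x+2Q_x^*+O(\|x\|^2).
\end{align*}
By \eqref{eq:s}, $s=-Px-PQ(x,x)-\Gamma(x,x)+2Q_xPx+O(\|x\|^3)$. Adding $2Q_xs$ proves \eqref{eq:e2}. As $\|P\|\le2$, it follows that $\|d\|\le3\|x\|$ for small $t_1$.

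Next, $s=d+O(\|w\|\|d\|)$. Because $w$ is quadratic,
\begin{equation}\label{eq:dw}
w_+-w=d+Q(s,s)=d+Q(d,d)+O(\|w\|\|d\|^2).
\end{equation}
Together with \eqref{eq:e2}, this gives \eqref{eq:e3}.

Finally, let $E(x):=d+Pw+\Gamma(w,w)$. This function is $O(\|x\|^3)$ and its third derivative is $O(1)$, so $E'(x)=O(\|x\|^2)$. Since $x_+=O(\|x\|)$, we get $E(x_+)-E(x)=O(\|w\|^2\|d\|)$. Therefore
\[
d_+-d=-P(w_+-w)-\Gamma(w_++w,\,w_+-w)+O(\|w\|^2\|d\|).
\]
Inserting \eqref{eq:dw} and $w_++w=w+Tw+O(\|w\|^2)$ yields \eqref{eq:e4}.
\end{proof}

The decrease achieved by the linearized iteration is measured by the norm
\[
[u]:=\big(\|u\|^2-\|Tu\|^2\big)^{1/2}=((I-T^2)u,u)^{1/2}.
\]
Diagonalizing $T$, we see that
\begin{equation}\label{eq:br}
[u]\ge\delta^{1/2}\|u\|,\qquad[Tu]\le[u],\qquad\|(I-T^2)u\|\le[u].
\end{equation}
The following lemma is the central estimate. Minimality makes $C$ small in the directions where $T$ is close to $I$. Holomorphy then forces $C$ to be almost odd under $T$.

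\begin{lemma}\label{lem:key}
For all vectors $u,u_1,u_2,u_3$,
\begin{gather}
C(u)=O\big((Pu,u)^{1/2}\|u\|^2\big),\label{eq:k1}\\
C(u_1,u_2,u_3)+C(Tu_1,Tu_2,Tu_3)=O\Big(\sum_j[u_j]\prod_{l\ne j}\|u_l\|\Big).\label{eq:k2}
\end{gather}
\end{lemma}
\begin{proof}
For $x=z-Q(z,z)$ we have $w(x)=z+O(\|z\|^3)$. Hence $\varphi\ge0$ and \eqref{eq:e1} give
\[
0\le\tfrac12(Pz,z)+C(z)+O(\|z\|^4),\qquad\|z\|\le t_0,
\]
for an absolute $t_0>0$. Taking $z=\pm tu$ with $\|u\|=1$, we find $|C(u)|\le(Pu,u)/(2t)+O(t)$. The choice $t=t_0(Pu,u)^{1/2}/2$ proves \eqref{eq:k1}.

Given any $u$, let $u'=(I+T)u/2$ and $u''=(I-T)u/2$. Both have norm at most $\|u\|$, and
\[
(Pu',u')\le\tfrac12[u]^2,\qquad(P(iu''),iu'')=((I+T)u'',u'')\le\tfrac12[u]^2.
\]
Since $u=u'+u''$ and $Tu=u'-u''$, identity \eqref{eq:harm} gives
\[
C(u)+C(Tu)=2C(u',u',u')+6C(u',u'',u'')=2C(u',u',u')-6C(u',iu'',iu'').
\]
By \eqref{eq:k1} and Lemma~\ref{lem:pol}, the right-hand side is $O([u]\|u\|^2)$. A second application of Lemma~\ref{lem:pol}, to the form on the left of \eqref{eq:k2}, finishes the proof.
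\end{proof}

Now define
\[
p_1(w):=-6C(w,w,Tw),\qquad p_2(w,d):=-6C(w+Tw,d,Td)-2(PQ(d,d),Td),
\]
\[
V_1:=\|w\|^2+\tfrac12p_1(w),\qquad V_2:=\|d\|^2+\tfrac12p_2(w,d),
\]
\[
W:=V_1+\delta^{-1/2}V_2,\qquad N:=\big(\|w\|^2+\delta^{-1/2}\|d\|^2\big)^{1/2}.
\]
As $p_1=O(\|w\|^3)$ and $p_2=O(\|w\|\|d\|^2)$, we can fix $t_1$ so that
\begin{equation}\label{eq:WN}
\tfrac12N^2\le W\le2N^2,\qquad\|x\|\le t_1.
\end{equation}

\begin{lemma}\label{lem:lyap}
There is an absolute constant $\eta>0$ such that, if $\|x\|\le t_1$ and $W(x)\le\eta^2\delta/2$, then $\|x_+\|\le t_1$ and $W(x_+)\le(1-\delta/4)W(x)$.
\end{lemma}
\begin{proof}
By \eqref{eq:WN}, $N\le\eta\delta^{1/2}$. Thus $\|x\|\le2\eta$, and $\|x_+\|\le t_1$ if $\eta$ is small. Taking squared norms in \eqref{eq:e3} and \eqref{eq:e4}, we get
\begin{align*}
\|w_+\|^2&=\|w\|^2-[w]^2+p_1(w)+O(\|w\|\|d\|^2+\|w\|^4),\\
\|d_+\|^2&=\|d\|^2-[d]^2+p_2(w,d)+O(\|w\|^2\|d\|^2).
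\end{align*}
The same formulas give $w_+=Tw+O(\|w\|^2)$ and $d_+=Td+O(\|w\|\|d\|)$. Hence
\[
p_1(w_+)=p_1(Tw)+O(\|w\|^4),\qquad p_2(w_+,d_+)=p_2(Tw,Td)+O(\|w\|^2\|d\|^2),
\]
and therefore
\begin{align*}
V_1(x_+)-V_1(x)&=-[w]^2+\tfrac12\{p_1(w)+p_1(Tw)\}+O(\|w\|\|d\|^2+\|w\|^4),\\
V_2(x_+)-V_2(x)&=-[d]^2+\tfrac12\{p_2(w,d)+p_2(Tw,Td)\}+O(\|w\|^2\|d\|^2).
\end{align*}
By \eqref{eq:br} and \eqref{eq:k2}, the first brace is $O([w]\|w\|^2)$, and the terms with $C$ in the second brace add up to $O([w]\|d\|^2+\|w\|\|d\|[d])$. The other terms come from the odd cubic $p_3(d)=(PQ(d,d),Td)$. By \eqref{eq:e2}, $Td+d=-(I-T^2)w+O(\|w\|^2)$, so
\[
p_3(d)+p_3(Td)=p_3(Td)-p_3(-d)=O\big(([w]+\|w\|^2)\|d\|^2\big).
\]
Put $e=\delta^{-1/4}d$ and $D=([w]^2+[e]^2)^{1/2}$. Then $N^2=\|w\|^2+\|e\|^2$, and $\|w\|\|d\|^2\le[w]\|e\|^2$ by \eqref{eq:br}. Collecting the estimates,
\begin{align*}
W(x_+)-W(x)&=-D^2+O\big([w]\|w\|^2+[w]\|e\|^2+\|w\|\|e\|[e]+\|w\|^4+\|w\|^2\|e\|^2\big)\\
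&=-D^2+O(DN^2+N^4).
\end{align*}
From $N\le\eta\delta^{1/2}$ and $N\le\delta^{-1/2}D$ we have $N^2\le\eta D$. For small $\eta$ it follows that
\[
W(x_+)-W(x)\le-\tfrac12D^2\le-\tfrac\delta2N^2\le-\tfrac\delta4W(x).\qedhere
\]
\end{proof}

\subsection{Optimal ball of convergence and uniqueness}\label{sec:opt}

\begin{lemma}\label{lem:best}
For every sufficiently small $\delta>0$ there is a polynomial map $F$ from the unit disc to $\CC^2$ that satisfies the hypotheses of Theorem~\ref{th:main} with $x_*=0$, $\beta=1$, $\ell=1/3$ and $q=1-\delta$, and has the following properties.
\begin{itemize}
\item[{\bf a)}] For some $z_0$ with $|z_0|\le14\,\delta^{3/4}\ell$, the Gauss-Newton sequence starting at $z_0$ does not converge to $0$.
\item[{\bf b)}] There is a stationary point $z$ with $0<|z|\le6\,\delta^{1/2}\ell$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\delta=35\varepsilon^2/8$ with $\varepsilon>0$, put $q=1-\delta$, and define
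\[
F(z)=(w,\,1+h(w)),\qquad w=z-z^2/4,\qquad h(w)=-qw^2/2-\varepsilon w^3 .
\]
On the disc, $\frac34|z|\le|w|\le\frac54$ and $\|F''\|^2\le\frac14+(\frac{23}8)^2+O(\varepsilon)<9$. So \eqref{eq:maj} holds with $f(t)=3t^2/2-t$ and $R=1$, and we have $\beta=1$, $\ell=1/3$ and $q(0)=q$. Furthermore,
\[
\|F\|^2-1\ge|w|^2\Big(\delta-2\varepsilon|w|+\tfrac14\big(q-\tfrac52\varepsilon\big)^2|w|^2\Big).
\]
Since $35/8>4$, the quadratic in parentheses has negative discriminant for small $\varepsilon$. Thus $0$ is the global minimizer on the disc, and it is nondegenerate.

Let $s$ be the Gauss-Newton step at $z$, and let $d=(1-z/2)s$. Using $(1-z/2)^2=1-w$, we obtain the exact formulas
\[
d=-\frac{w+\overline{h'(w)}\,(1+h(w))}{1+|h'(w)|^2},\qquad w_+=w+d-\frac{d^2}{4(1-w)}.
\]
Write $w=u+iv$. Up to terms of degree at least five in $(u,v,\varepsilon)$,
\[
-d=2iv+\delta\bar w-3\varepsilon\bar w^2+\tfrac12|w|^2w-2iv|w|^2 .
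\]
Also, $\im d$ is divisible by $v$, because $d$ is real for real $w$. Set
\[
u=\varepsilon X,\qquad v^2=\varepsilon^3Y,\qquad\lambda(X)=\tfrac12X(X-\tfrac52)(X-\tfrac72).
\]
Uniformly for $0\le X\le10$ and $0\le Y\le200$, with real error terms,
\begin{align*}
d&=-\varepsilon^3\lambda(X)+O(\varepsilon^4)-iv\big(2-\varepsilon^2\lambda'(X)+O(\varepsilon^3)\big),\\
-\frac{d^2}{4(1-w)}&=v^2+O(\varepsilon^4)+iv\,O(\varepsilon^3).
\end{align*}
In this range $z$ and $s$ are $O(\varepsilon)$, so the next iterate lies in the disc, and
\begin{equation}\label{eq:XY}
X_+=X+\varepsilon^2\big(Y-\lambda(X)+O(\varepsilon)\big),\qquad
Y_+=Y-2\varepsilon^2Y\big(\lambda'(X)+O(\varepsilon)\big).
\end{equation}

For small $\varepsilon$, the rectangle $\mathcal R=[\frac{13}4,10]\times[0,200]$ is invariant. Indeed, $\lambda'\ge23/32$ on it, so $0\le Y_+\le Y$. The variable $X$ moves by $O(\varepsilon^2)$. It increases on $[\frac{13}4,\frac{10}3]$, where $\lambda\le\lambda(\frac{10}3)<0$, and it decreases on $[9.9,10]$, where $\lambda>230$.

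Start at $(X_0,Y_0)=(0,100)$. Then $|z_0|\le\frac{40}3\varepsilon^{3/2}\le14\delta^{3/4}\ell$. On $[0,\frac{13}4]$ we have $|\lambda|\le2$ and $|\lambda'|\le35/8$. Hence, while $0\le X<\frac{13}4$ and $10\le Y\le200$, \eqref{eq:XY} gives
\[
X_+-X\ge\varepsilon^2Y/2,\qquad|Y_+-Y|\le10\varepsilon^2Y\le20(X_+-X).
\]
By induction, $|Y_k-100|\le20X_k\le80$ up to and including the first index with $X_k\ge\frac{13}4$. That index is finite, because $X$ gains at least $5\varepsilon^2$ per step. So the orbit enters $\mathcal R$ and stays there, which proves {\bf a}.

For $v=0$, the real number $d$ changes sign between $X=2$ and $X=3$. Its zero is a stationary point with $0<|z|\le4\varepsilon\le6\delta^{1/2}\ell$, which proves {\bf b}.
\end{proof}

\begin{lemma}\label{lem:uniq}
In the normalization of Proposition~\ref{pr:norm}, every stationary point with $0<\|x\|\le t_1$ satisfies $\|x\|\ge\eta_1\delta^{1/2}$, for an absolute constant $\eta_1>0$.
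\end{lemma}
\begin{proof}
At such a point $d=0$. Pair \eqref{eq:e2} with $w$ and use \eqref{eq:k1} to obtain
\[
(Pw,w)=-3C(w)+O(\|w\|^4)=O\big((Pw,w)^{1/2}\|w\|^2+\|w\|^4\big).
\]
Hence $\delta\|w\|^2\le(Pw,w)=O(\|w\|^4)$. The claim follows, since $0<\|w\|\le2\|x\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}
\begin{proof}
We use Proposition~\ref{pr:norm}. If $\|x_0\|<\delta/14$, then $\theta:=q+14\|x_0\|<1$. Lemma~\ref{lem:one} and induction give $\|x_k\|\le\theta^k\|x_0\|$, and {\bf i} follows.

Let $a=\min\{t_1,\eta/8,\eta_1/2\}$ and $\|x_0\|\le a\delta^{3/4}$. By Lemma~\ref{lem:exp} and \eqref{eq:WN},
\[
W(x_0)\le26\,\delta^{-1/2}\|x_0\|^2\le\eta^2\delta/2.
\]
So Lemma~\ref{lem:lyap} applies at every step, and
\[
\|x_k\|^2\le8W(x_k)\le208\,\delta^{-1/2}(1-\delta/4)^k\|x_0\|^2.
\]
This proves {\bf ii}. Lemma~\ref{lem:uniq} gives {\bf iii}, and Lemma~\ref{lem:best} gives the optimality of the exponents.
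\end{proof}

\section{Local analysis for almost all data}\label{sec:gen}
Theorem~\ref{th:main} still assumes an injective derivative and a nonsingular Hessian. For local convergence with generic data, neither has to be assumed.

\begin{theorem}\label{th:gen}
Let $\Omega\subseteq\CC^n$ be open and connected, let $\Phi:\Omega\to\CC^m$ be holomorphic and nonconstant, and let $r:=\max_x\rank\Phi'(x)$. For Lebesgue almost every $y\in\CC^m$, problem \eqref{eq:p} with $F=\Phi-y$ has the following properties.
\begin{itemize}
\item[{\bf i)}] At every local minimizer $x_*$, we have $\rank F'(x_*)=r$ and $q(x_*)<1$.
\item[{\bf ii)}] Let $x_*$ be a local minimizer and $q(x_*)<\theta<1$. For all $x_0$ near $x_*$, the sequence \eqref{eq:gn} is well defined and converges to a local minimizer $x_\infty$, with
\[
\Phi(x_\infty)=\Phi(x_*),\qquad\|x_k-x_\infty\|=O(\theta^k\|x_0-x_*\|).
\]
If $r=n$, then $x_\infty=x_*$.
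\item[{\bf iii)}] At every stationary point of rank $r$ that is not a local minimizer, $G_F'$ has an eigenvalue greater than $1$.
\end{itemize}
\end{theorem}

\begin{remark}
For $r=n$ and almost all data, the local minimizers are thus exactly the attracting fixed points of full rank. This is false over the reals, since the repelling minimizer of Remark~1 persists for an open set of data.
\end{remark}

The rate $q$ depends on the data, so one may ask whether strong noise drives it to $1$. The next theorem shows that at a global solution it does not. Let $\pr(y)$ be a nearest point to $y$ in the closure of $\Phi(\Omega)$.

\begin{theorem}\label{th:avg}
Let $\Phi$ be as in Theorem~\ref{th:gen}, and let $y$ have density $(\pi\sigma^2)^{-m}\exp(-\|y-y_0\|^2/\sigma^2)$. There is a random variable $\Lambda\ge0$ such that, almost surely, every global minimizer $x_*$ of $\|\Phi-y\|$ satisfies
\[
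\frac1{1-q(x_*)}\le\sum_{j=1}^r\frac2{1-q_j^2}\le\Lambda,
\]
and
\[
\mathbb E\Lambda\le\frac2{\sigma^2}\,\mathbb E\big(\pr(y)-y_0,\,y-y_0\big)\le4m+\frac{2\sqrt m}{\sigma}\dist(y_0,\Phi(\Omega)).
\]
In particular, if $y_0\in\Phi(\Omega)$ and $0<p<1$, then with probability at least $1-p$ every global minimizer has $q\le1-p/(4m)$, whatever $\Phi$ and $\sigma$ are.
\end{theorem}

\begin{remark}
The middle quantity in the bound for $\mathbb E\Lambda$ is the number of degrees of freedom of the fit, as defined in \cite{HS}. It equals $2r$ for an affine model on $\CC^n$. When $\Phi$ is a polynomial map on $\CC^n$, a global minimizer exists almost surely by \cite[Corollary 4.6]{QML}.
\end{remark}

In the rest of this section, the constants in $O(\cdot)$ may depend on $\Phi$, $y$ and the point considered.

\subsection{The rank at a local minimizer}
\begin{lemma}\label{lem:rank}
For almost every $y$, no local minimizer of $\|\Phi-y\|$ lies in $Z:=\{x:\rank\Phi'(x)<r\}$.
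\end{lemma}
\begin{proof}
The set $Z$ is a proper analytic subset of $\Omega$, so it is null. An analytic set is a countable union of connected complex submanifolds \cite[Chapter 1]{Ch}. On each of these, the points where the restriction of $\Phi$ does not have its largest rank form an analytic set of smaller dimension. By induction on the dimension and the rank theorem, $Z$ is a countable union of complex submanifolds $S$ with the following properties. The restriction $\Phi|_S$ has constant rank $j<r$, and
\[
\Phi(S)=\{p(t):t\in\mathcal D\},\qquad\Pi p(t)=t,
\]
where $\mathcal D\subseteq\CC^j$ is open, $p$ is holomorphic, and $\Pi:\CC^m\to\CC^j$ is a coordinate projection. For $j=0$, $\mathcal D$ is a point of measure one.

Fix such an $S$ and a ball $B\subset\Omega$ with rational center and radius. It suffices to show that
\[
\mathcal Y:=\{y:\text{some point of }S\cap B\text{ minimizes }\|\Phi-y\|\text{ over }B\}
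\]
is null. The pairs $(t,b)$ with $t\in\mathcal D$ and $p'(t)^*b=0$ form a smooth vector bundle of total real dimension $2m$. Let $\Sigma$ be the subset defined by
\begin{equation}\label{eq:Sig}
t\in\Pi\Phi(S\cap B),\qquad\|\Phi(x')-p(t)-b\|\ge\|b\|\quad\text{for all }x'\in B.
\end{equation}
The first condition is open and the second is closed, so $\Sigma$ is a Borel set. By stationarity, $\mathcal Y$ lies in the image of $\Sigma$ under the smooth map $(t,b)\mapsto p(t)+b$. It is therefore enough to prove that $\Sigma$ is null.

The map $\Pi\Phi$ is a submersion on an open set containing $S$. Let $L_t$ denote its fibres in that set. By Fubini's theorem, $Z\cap L_t$ is null in $L_t$ for almost every $t$. Fix such a $t\in\Pi\Phi(S\cap B)$. On $L_t\setminus Z$ the map $\Phi|_{L_t}$ has rank $r-j\ge1$, so $\Phi$ is nonconstant on every nonempty open subset of $L_t$. Pick $x\in S\cap B\cap L_t$; then $\Phi(x)=p(t)$. There is a holomorphic disc $\chi$ in $L_t\cap B$ with $\chi(0)=x$ and
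\[
\Phi(\chi(\zeta))=p(t)+\zeta^lv+O(|\zeta|^{l+1}),\qquad l\ge1,\quad v\ne0,\quad\Pi v=0.
\]
If $(t,b)\in\Sigma$, then \eqref{eq:Sig} gives $\re(\zeta^l\langle v,b\rangle)\le O(|\zeta|^{l+1})$ for all small complex $\zeta$. Hence $\langle v,b\rangle=0$. Since $\Pi p'(t)=I$, the vector $v$ is not in the range of $p'(t)$. So the section of $\Sigma$ over $t$ lies in a proper subspace of the fibre of the bundle. By Fubini's theorem, $\Sigma$ is null.
\end{proof}

\subsection{Proof of Theorem~\ref{th:gen}}
\begin{proof}
By the rank theorem, $\Omega\setminus Z$ is covered by countably many open sets whose images are complex submanifolds $\mathcal M$ of dimension $r$. For each $\mathcal M$ and almost every $y$, the function $p\mapsto\|p-y\|^2$ has no degenerate critical point on $\mathcal M$ \cite[Theorem 6.6]{Mi}. Fix $y$ outside these null sets and that of Lemma~\ref{lem:rank}.

Let $x_*\notin Z$ be stationary, and put $A=\Phi'(x_*)$. For small $u\in\TT$, the map
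\[
\Psi(u):=\Phi(x_*+A^\dagger u)
\]
parametrizes the corresponding $\mathcal M$, and $\Psi'(0)u=u$. Thus, near $x_*$, we have $\Phi=\Psi\circ\xi$ for a holomorphic submersion $\xi$ with $\xi(x_*)=0$. By \eqref{eq:hess} and the choice of $y$, the operator $I-T$ is nonsingular. Lemma~\ref{lem:T} then shows that $q\ne1$, and that $x_*$ is a local minimizer if and only if $q<1$. Together with Lemma~\ref{lem:rank}, this proves {\bf i}.

As $\Psi'$ is injective and $\xi'$ is surjective, $\Phi'(x)^\dagger=\xi'(x)^\dagger\Psi'(\xi(x))^\dagger$. Also, \eqref{eq:hess} gives
\[
\Psi'(u)^\dagger(\Psi(u)-y)=(I-T)u+O(\|u\|^2).
\]
Since $\xi'(x)\xi'(x)^\dagger=I$, we deduce that
\begin{equation}\label{eq:xi}
G_F(x)-x=O(\|\xi(x)\|),\qquad\xi(G_F(x))=T\xi(x)+O(\|\xi(x)\|^2).
\end{equation}
In particular, $\xi'(x_*)G_F'(x_*)=T\xi'(x_*)$. So $q$ is an eigenvalue of $G_F'(x_*)$, which proves {\bf iii}.

Now let $q<\theta<1$. By \eqref{eq:xi}, there are $L,\tau>0$ such that $x_*$ minimizes $\|F\|$ on $B(x_*,\tau)$ and, on this ball,
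\[
\|G_F(x)-x\|\le L\|\xi(x)\|,\qquad\|\xi(G_F(x))\|\le\theta\|\xi(x)\|.
\]
Suppose that $\|x_0-x_*\|+L\|\xi(x_0)\|/(1-\theta)<\tau$. By induction, the iterates stay in the ball and $\|x_{k+1}-x_k\|\le L\theta^k\|\xi(x_0)\|$. They converge at the stated rate to a point $x_\infty\in B(x_*,\tau)$ with $\xi(x_\infty)=0$. Hence $\Phi(x_\infty)=\Phi(x_*)$, and $x_\infty$ is a local minimizer. If $r=n$, then $\xi$ is injective near $x_*$, so $x_\infty=x_*$. This proves {\bf ii}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:avg}}
\begin{proof}
Following \cite{HS}, consider the finite convex function
\[
\psi(y):=\sup_{p\in\Phi(\Omega)}\big\{(p,y)-\tfrac12\|p\|^2\big\}=\tfrac12\|y\|^2-\tfrac12\dist(y,\Phi(\Omega))^2 .
\]
Every nearest point is a subgradient of $\psi$, so $\nabla\psi=\pr$ almost everywhere. Moreover,
\begin{equation}\label{eq:pr}
\|\pr(y)-y_0\|\le2\|y-y_0\|+\dist(y_0,\Phi(\Omega)).
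\end{equation}
By Alexandrov's theorem \cite[\S\S6.3--6.4]{EG}, $\psi$ has a second order Taylor expansion at almost every $y$. Its Hessian $H(y)$ is the density of the absolutely continuous part of the distributional Hessian, which is a positive semidefinite matrix measure. Let $\Lambda:=\operatorname{tr}H(y)$, and let $\rho$ be the density of $y$. We discard the nonnegative singular part and integrate by parts, as the growth bound \eqref{eq:pr} permits. This gives
\[
\mathbb E\Lambda\le\int\rho\,d(\Delta\psi)=-\int(\nabla\psi,\nabla\rho)\,dy=\frac2{\sigma^2}\,\mathbb E\big(\pr(y)-y_0,\,y-y_0\big),
\]
which is the inequality of \cite[Theorem 2]{HS}. The second bound for $\mathbb E\Lambda$ follows from \eqref{eq:pr} and $\mathbb E\|y-y_0\|^2=m\sigma^2$.

Fix $y$ at which both the expansion and Theorem~\ref{th:gen} hold, and let $x_*$ be a global minimizer. Then $\nabla\psi(y)=\Phi(x_*)$. Take $p=\Psi(u)$ in the definition of $\psi(y+v)$ and use \eqref{eq:hess} to get
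\[
\psi(y+v)\ge\psi(y)+(\Phi(x_*),v)+(u,v)-\tfrac12((I-T)u,u)+O(\|u\|^3+\|u\|^2\|v\|).
\]
Choose $u=(I-T)^{-1}v$ with $v\in\TT$, and let $v\to0$. This shows that $(Hv,v)\ge((I-T)^{-1}v,v)$ on $\TT$. Since $H$ is positive semidefinite, Lemma~\ref{lem:T} yields
\[
\Lambda\ge\operatorname{tr}(I-T)^{-1}=\sum_{j=1}^r\Big(\frac1{1-q_j}+\frac1{1+q_j}\Big)\ge\frac1{1-q}.
\]
The last assertion of the theorem follows from Markov's inequality.
\end{proof}

\section{Special cases}\label{sec:sp}
We specialize Theorem~\ref{th:main} to the two settings treated in \cite{FGO}, and then return to real problems. In Corollaries~\ref{cor:lip} and~\ref{cor:smale}, $F$ is holomorphic on a ball $B(x_*,\kappa)$, and $x_*$ minimizes $\|F\|$ on that ball, with injective derivative and nonsingular Hessian. The symbols $a$, $\beta$, $\delta$ and $\|\cdot\|_*$ are those of Theorem~\ref{th:main}.

\subsection{Convergence result for Lipschitz condition}
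\begin{corollary}\label{cor:lip}
Suppose that $\|F'(x)-F'(x_*)\|\le K\|x-x_*\|$ on $B(x_*,\kappa)$ for some $K>0$, and let $\ell=\min\{\kappa,1/(\beta K)\}$. Then \eqref{eq:gn} converges to $x_*$ whenever
\[
\|x_0-x_*\|_*<\max\{\delta/14,\;a\delta^{3/4}\}\,\ell,
\]
and $x_*$ is the only stationary point $x$ with $\|x-x_*\|_*\le a\delta^{1/2}\ell$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:main} with $R=\kappa$ and $f(t)=Kt^2/2-t$.
\end{proof}

\subsection{Convergence result under Smale's condition}
\begin{corollary}\label{cor:smale}
Suppose that $\gamma:=\sup_{k>1}\|F^{(k)}(x_*)/k!\|^{1/(k-1)}$ is positive and finite. Then the conclusions of Corollary~\ref{cor:lip} hold with $\ell=\min\{\kappa,\,1/(2\gamma(1+\beta))\}$.
\end{corollary}
\begin{proof}
Let $R=\min\{\kappa,1/\gamma\}$. For $t=\|x-x_*\|<R$, the Taylor series gives
\[
\|F'(x)-F'(x_*)\|\le\sum_{k\ge2}k(\gamma t)^{k-1}=(1-\gamma t)^{-2}-1.
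\]
This is \eqref{eq:maj} for $f(t)=t/(1-\gamma t)-2t$, which satisfies {\bf h1} and {\bf h2}. The inequality $\beta[f'(t)+1]<1$ holds when $\gamma t<1-\sqrt{\beta/(1+\beta)}$, and the last number is at least $1/(2(1+\beta))$. Now apply Theorem~\ref{th:main}.
\end{proof}

\begin{remark}
The corresponding theorems of \cite{FGO} require $\sqrt2c\beta^2K<1$ and $2\sqrt2c\beta^2\gamma<1$. In the two corollaries these products may be arbitrarily large.
\end{remark}

\subsection{Convergence result for real analytic problems}
\begin{corollary}\label{cor:real}
Let $F$ be a real analytic map near $x_*\in\RR^n$, with values in $\RR^m$. Suppose that $x_*$ is stationary, that $F'(x_*)$ is injective, and that the spectral radius of $G_F'(x_*)$ on $\RR^n$ is not $1$. Then this spectral radius is less than $1$ if and only if $x_*$ is a local minimizer of $\|F\|$ in $\CC^n$. In that case, Theorem~\ref{th:main} applied to the holomorphic extension gives a radius for the real iteration.
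\end{corollary}
\begin{proof}
Let $A=F'(x_*)$ and $S=\sum_jF_j(x_*)\nabla^2F_j(x_*)$. On $\RR^n$ we have $G_F'(x_*)=-(A^\top A)^{-1}S$, whose spectral radius is the maximum of $|h^\top Sh|/\|Ah\|^2$ over real $h\ne0$. For $h=h_1+ih_2$,
\[
\re(h^\top Sh)=h_1^\top Sh_1-h_2^\top Sh_2,\qquad\|Ah\|^2=\|Ah_1\|^2+\|Ah_2\|^2.
\]
Hence the spectral radius equals the number $q$ in \eqref{eq:T} for the extension, and Lemma~\ref{lem:T} gives the equivalence. The real and complex iterations coincide at real points.
\end{proof}

\begin{remark}
Apart from the borderline case $q=1$, a real local minimizer is therefore unstable for the Gauss-Newton method exactly when complex parameters arbitrarily close to it give a strictly better fit. This may be compared with Bock's criterion \cite{Bo}, which characterizes stability by minimality for both the data and their reflection through the fitted point.
\end{remark}

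\end{document}
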